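# The Exact Cutting Plane Exponent of a Concave Program for the Stackelberg Problem with Convex Objectives over a Polytope

Claude

*Autonomous unpublished manuscript*

***Abstract*—The concave program by which Shimizu and Lu solve the Stackelberg problem is analyzed for fixed numbers $N\ge1$ and $n\ge2$ of upper- and lower-level variables. The constraints define a polytope, the optimal-value function is Lipschitz, and the objectives are convex with smoothness order $r\ge1$. For penalty parameter $s$ and tolerance $\varepsilon$, the worst-case number of cutting planes is shown to be of order $(s/\varepsilon)^{N/2+(n-1)/(2r)}$. The original cutting rule, with one constraint rescaled, attains this order, and no choice of cuts improves it. For $n=1$ the same holds up to a logarithmic factor, which cannot be dropped entirely when $r=1$.**

## I. Introduction

In a Stackelberg problem, one decision-maker announces $x\in R^N$, and another answers with a best response in $R^n$. The problem is nonconvex even when all its functions are convex. This raises a question: "How much work is needed to prove that a solution is globally optimal?"

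Shimizu and Lu [14] gave a global method for the case of jointly convex functions. They penalize lower-level suboptimality with a parameter $s$, rewrite the result as a concave program, and solve that program by outer approximation [5]. They establish convergence without a rate, and they close by calling for faster algorithms for the concave program.

Later global methods cover nonconvex lower levels [12] and polynomial data [6]. Complexity bounds for penalty methods, such as [10], concern approximate Kuhn–Tucker points. Hardness results are known for smooth and polynomial data [1] and for problems without upper-level variables [15]. None of these works counts the cuts needed for the program of [14].

The closest quantitative results concern polyhedral approximation. By Dudley [4] and Bronshtein and Ivanov [3], a convex Lipschitz function of $D$ variables on a bounded set is approximated within $\delta$ by $O(\delta^{-D/2})$ affine pieces. Adaptive versions are treated in [9]. For the program of [14] and a tolerance $\varepsilon$, this gives $O((s/\varepsilon)^{(N+n)/2})$ cuts. We know of no sharper estimate.

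This paper determines the correct exponent. We fix the dimensions and assume that the constraints define a polytope, that the optimal-value function is Lipschitz, and that both objectives have smoothness order $r$. The exponent is then

$$\frac N2+\frac{n-1}{2r}.$$

First, an explicit example shows that no choice of cuts achieves a smaller exponent. The same example limits general-purpose branch-and-bound methods. Next, we prove that the cutting rule of [14], with one constraint rescaled, matches the lower bound within a constant factor if $n\ge2$, and within a logarithmic factor if $n=1$. The rule therefore profits from every order of smoothness, although it uses only subgradients. Finally, we show that a different concave program has exponent $N/2$ under the same assumptions.

## II. Problem Formulation

Let $N,n\ge1$, and let $F,f$ and the components of $G,g$ be convex on $R^N\times R^n$. The lower-level problem has the optimal-value function

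$$w(x)=\min_y\{f(x,y)\mid g(x,y)\le0\}. \tag{1}$$

Write $u=(x,z)$ and $\Omega=\{u\mid G(u)\le0,\ g(u)\le0\}$, and let $X$ be the projection of $\Omega$ onto $R^N$. The Stackelberg problem is

$$\min_{u\in\Omega}F(u)\quad\text{subj. to } f(u)=w(x). \tag{2}$$

The function $w$ is convex, and $w(x)\le f(u)$ on $\Omega$. For $s\ge1$, the concave program of [14, Eq. (14)] is

$$\min_{u,t_1,t_2}\ \phi(u,t_1,t_2)=t_2-s[f(u)+w(x)-2t_1] \tag{3a}$$

$$\text{subj. to } u\in\Omega,\quad F(u)\le t_2,\quad w(x)\le t_1 \tag{3b}$$

$$f(u)\le t_1. \tag{3c}$$

Denote its feasible set by $S$. Its optimal value is

$$v=\min_{u\in\Omega}\{F(u)+s[f(u)-w(x)]\}. \tag{4}$$

We make two assumptions.

*Assumption 1:* The set $\Omega$ is a nonempty polytope, and $w$ is finite and $L$-Lipschitz on $X$.

*Assumption 2:* The functions $F,f$ are $L$-Lipschitz on an open convex neighborhood of $\Omega$, and one of the following holds.

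a) *(Order $r$.)* Here $r=k+\alpha\ge1$, with $k$ an integer and $0<\alpha\le1$. On that neighborhood, $F,f$ have $k$th derivatives that are $\alpha$-Hölder with constant $L$.

b) *(Polynomial case.)* The functions $F,f$ are polynomials of degree at most $d$, where $d\ge2$.

Thus $r=1$ admits nondifferentiable functions, and $r=2$ means Lipschitz gradients. Put

$$\gamma=\frac N2+\frac{n-1}{2r}\ \text{ in case a)},\qquad \gamma=\frac N2\ \text{ in case b)}. \tag{5}$$

Outer approximation starts from

$$S_1=\Omega\times[\underline t_1,\infty)\times[\underline t_2,\infty),\qquad \underline t_1\le\min_Xw,\quad \underline t_2\le\min_\Omega F.$$

A *cut* is any closed half-space containing $S$. A family of cuts is *$\varepsilon$-accurate* if $\phi\ge v-\varepsilon$ on its intersection with $S_1$. We count cuts, and do not count the cost of solving the relaxed problems.

Throughout, $\rho=s/\varepsilon\ge1$. A *tangent* of a convex function at a point is an affine minorant that agrees with it there. The positive constants $c,C$ may change from line to line. They depend only on $N,n,L,\Omega$, and $r$ or $d$, unless stated otherwise.

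## III. A Lower Bound for the Concave Program

We use the hiding-set argument of [8].

*Proposition 1:* Suppose that the midpoint of any two distinct points of a set $H$ lies in $S$. Then a cut excludes at most one point of $H$.

This holds because the complement of a half-space is convex.

Let the upper-level constraint be $x\in[-1,1]^N$ and the lower-level constraint be $z\in[-2,2]^n$. Take

$$f(x,z)=|x|^2+\psi(z),\qquad \psi(z)=\begin{cases}\max\{|z|-1,0\}^r&\text{in case a)}\\ |z|^2&\text{in case b).}\end{cases} \tag{6}$$

Then $w(x)=|x|^2$, and $f,w$ meet Assumptions 1 and 2 for a suitable $L$.

*Theorem 1:* Consider (6) with any convex $F$, and put

$$\omega=\max_\Omega F-\min_\Omega F,\qquad \tau=2(\varepsilon+\omega)/s.$$

Assume $\tau\le4^{-r}$ in case a) and $\tau\le1$ in case b). There is an integer $M\ge c\tau^{-\gamma}$, with $c$ independent of $F$, such that:

1) Every $\varepsilon$-accurate family has at least $M$ cuts.
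2) For every set $E\subset R^{N+n+2}$ of fewer than $M$ points, some concave function $\tilde\phi$ agrees with $\phi$ on a neighborhood of $E$ and satisfies $\min_S\tilde\phi<v-\varepsilon$.

*Proof:* Let $X_0$ be a maximal subset of $[-1,1]^N$ with mutual distances at least $3\sqrt\tau$.

In case a), put $h=\tau^{1/r}\le1/4$. Let $V$ be a maximal subset of the unit sphere of $R^n$ with mutual distances at least $6\sqrt h$, and put $Z_0=(1+h)V$. In case b), let $Z_0$ consist of one point of norm $\sqrt\tau$.

Maximal separated sets give coverings, so $X_0$ has at least $c\tau^{-N/2}$ points and $V$ has at least $ch^{-(n-1)/2}$. Hence $X_0\times Z_0$ has $M\ge c\tau^{-\gamma}$ points. At each of them $f-w=\tau$. Since $v\ge\min_\Omega F$, we also have

$$F(u)-s\tau\le v-2\varepsilon. \tag{7}$$

*Number of Cuts:* For $u\in X_0\times Z_0$, put $P_u=(u,w(x),F(u))\in S_1$. Then $\phi(P_u)=F(u)-s\tau$. By (7), an $\varepsilon$-accurate family excludes every $P_u$.

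Let $u\ne u'$. The midpoint of $P_u$ and $P_{u'}$ satisfies (3b) by convexity. It satisfies (3c) exactly when

$$\psi\Big(\frac{z+z'}2\Big)\le\frac{|x-x'|^2}4.$$

If $x\ne x'$, the left side is at most $\tau$ and the right side is at least $9\tau/4$. If $x=x'$, we are in case a), and

$$\Big|\frac{z+z'}2\Big|^2\le(1+h)^2(1-9h)\le1,$$

so the left side is zero. Proposition 1 now gives 1).

*Number of Objective Evaluations:* For $u\in X_0\times Z_0$, let $\ell_u$ be the tangent of $f$ at $u$. We claim that the closed sets

$$U_u=\{u'\in R^{N+n}\mid f(u')-\ell_u(u')\le2\tau\}$$

are disjoint. Write $f(u')-\ell_u(u')=|x'-x|^2+B(z')$, where

$$B(z')=\psi(z')-\tau-\nabla\psi(z)^T(z'-z)\ge0.$$

On $U_u$ we have $|x'-x|\le\sqrt{2\tau}$. This settles the claim for points with different $x$.

In case a), let $z=(1+h)\nu$, so that $\nabla\psi(z)=(r\tau/h)\nu$. Convexity of $\psi$ along rays and nonnegativity of $\psi$ give, respectively,

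$$B(z')\ge\frac{r\tau}h(|z'|-\nu^Tz'),\qquad B(z')\ge-\tau+\frac{r\tau}h(1+h-\nu^Tz').$$

On $U_u$ it follows that $|z'|-\nu^Tz'\le2h$ and $|z'|\ge\nu^Tz'\ge1-2h\ge1/2$. Therefore

$$\Big|\frac{z'}{|z'|}-\nu\Big|^2=\frac{2(|z'|-\nu^Tz')}{|z'|}\le8h.$$

Since $2\sqrt8<6$, the claim holds for different $\nu$ as well.

Consequently, some $U_u\times R^2$ misses $E$. Define $\tilde\phi$ by replacing $f$ in (3a) with $\max\{f,\ell_u+2\tau\}$. This function is concave and equals $\phi$ outside $U_u\times R^2$. Its value at $(u,f(u),F(u))\in S$ is $F(u)-s\tau$, so (7) proves 2). ■

With $F=0$, one fixed problem requires $c\rho^\gamma$ cuts for all large $\rho$. With any other $F$ and fixed $\varepsilon$, the number still grows at least like $s^\gamma$.

*Remark 1:* Consider a deterministic method that returns a feasible $\varepsilon$-optimal point for every solvable concave program.

Suppose that it is given $S_1$ and learns about $S$ only by submitting points, each answered by a cut or by a confirmation of feasibility. It then needs $M$ cuts. Otherwise the polyhedron formed by $S_1$ and those cuts is consistent with all the answers, and the output is wrong for that polyhedron.

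Suppose instead that it knows $S$ but learns about $\phi$ only through local evaluations. It then needs $M-1$ evaluations, by 2) with the output added to $E$. This covers branch-and-bound methods that interpolate the objective at vertices. Neither statement covers a method that exploits the two occurrences of $f$ in (3).

*Remark 2:* Part 1) does not depend on ties in the lower level. It remains true when $\kappa|z|^2$ is added to $f$, where $0<\kappa<\varepsilon/(2s)$. One simply raises the $t_1$-coordinate of each $P_u$ by $\kappa|z|^2$.

## IV. Analysis of the Outer Approximation Method

The following procedure is the partial algorithm of [14], supplied with a stopping tolerance. Its cutting rule is changed only by dividing the violation of $F\le t_2$ by $s$. Ties are resolved in favor of (3c). The constraint $w\le t_1$ is then never selected, because $w\le f$ on $\Omega$.

*Algorithm:*

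Step 1) Take $S_1$ as in Section II, and set $j:=1$.

Step 2) Find a global minimizer $(u_j,t_1^j,t_2^j)$ of $\phi$ on $S_j$, with value $\phi_j$. Put

$$e_j=\max\{f(u_j)-t_1^j,\ [F(u_j)-t_2^j]/s\}. \tag{8}$$

If $3se_j\le\varepsilon$, stop.

Step 3) If $e_j=f(u_j)-t_1^j$, add the cut $\ell(u)\le t_1$, where $\ell$ is a tangent of $f$ at $u_j$. Otherwise add $\ell(u)\le t_2$, where $\ell$ is a tangent of $F$ at $u_j$. Call the result $S_{j+1}$, set $j:=j+1$, and return to Step 2.

Since $S\subset S_j$, equations (3a), (4), and (8) give

$$\phi_j\le v\le F(u_j)+s[f(u_j)-w(x_j)]\le\phi_j+3se_j. \tag{9}$$

At termination, the cuts are therefore $\varepsilon$-accurate, and $u_j$ is $\varepsilon$-optimal for (4).

We need two counting estimates. The first is the packing argument behind [3], [4], written with Minty's change of variables [11].

*Proposition 2:* Let $u_i,p_i\in R^D$ for $i=1,\dots,m$. Suppose that their $l$th coordinates are bounded in absolute value by $a_l>0$ and $b_l>0$, respectively. If $(u_i-u_j)^T(p_i-p_j)\ge\tau>0$ for all $i\ne j$, then

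$$m\le\prod_{l=1}^D\big(1+4\sqrt{Da_lb_l/\tau}\big).$$

*Proof:* Define $y_i\in R^D$ by $y_{il}=\sqrt{b_l/a_l}\,u_{il}+\sqrt{a_l/b_l}\,p_{il}$. Then $|y_{il}|\le2\sqrt{a_lb_l}$, and

$$|y_i-y_j|^2\ge4(u_i-u_j)^T(p_i-p_j)\ge4\tau.$$

A cube of side $\sqrt{\tau/D}$ thus contains at most one $y_i$. Counting cubes gives the bound. ■

This proposition applies to tangents $\ell_i$ of a convex function $\Phi$ at points $u_i$ through the identity

$$(u_i-u_j)^T(\nabla\ell_i-\nabla\ell_j)=[\Phi(u_j)-\ell_i(u_j)]+[\Phi(u_i)-\ell_j(u_i)]. \tag{10}$$

Used directly, it gives the exponent $(N+n)/2$. The second estimate lowers the exponent when $\Phi$ is close, at each $u_i$, to a convex minorant depending only on $x$.

*Proposition 3:* Let $\Phi$ be convex and satisfy the conditions of Assumption 2 with constant $2L$. Let $W$ be convex and $L$-Lipschitz on $X$, with $W(x)\le\Phi(u)$ on $\Omega$. Fix $K\ge1$, and let $0<\tau\le1$. Suppose that $u_1,\dots,u_m\in\Omega$ and tangents $\ell_i$ of $\Phi$ at $u_i$ satisfy

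$$\Phi(u_i)-W(x_i)\le K\tau\quad\text{for all } i \tag{11a}$$

$$\Phi(u_j)-\ell_i(u_j)\ge\tau\quad\text{for } i<j. \tag{11b}$$

Then $m\le C\tau^{-\gamma}$ if $n\ge2$ or in case b). In the remaining case, $m\le C\tau^{-\gamma}(1+\log(1/\tau))$. Here $C$ also depends on $K$.

*Proof:* Put $T=\tau^{1-1/r}$ in case a) and $T=\tau$ in case b). Then $\tau\le T\le1$.

*Division into Groups:* The function $W$ extends to a convex $L$-Lipschitz function on $R^N$. It therefore has a tangent $a_i$ at $x_i$ with $|\nabla a_i|\le L$.

Partition $R^N$ into cubes of side $\sqrt T$, and group the indices by the cube containing $x_i+\nabla a_i$. There are at most $CT^{-N/2}$ groups. Within a group,

$$(x_i-x_j)^T(\nabla a_i-\nabla a_j)\le\tfrac14|x_i+\nabla a_i-x_j-\nabla a_j|^2\le NT/4.$$

Identity (10) for $W$ gives $W(x_j)-a_i(x_j)\le NT/4$. With (11a), we obtain

$$0\le\Phi(u_j)-a_i(x_j)\le CT. \tag{12}$$

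From now on, consider one group, renumbered from $1$ in its original order.

*Use of Smoothness:* We show that, within the group,

$$0\le\Phi(u_j)-\ell_i(u_j)\le CT. \tag{13}$$

If $r=1$, then $T=1$, and Lipschitz continuity suffices. Otherwise consider

$$\beta(\lambda)=(\Phi-a_i)(u_i+\lambda(u_j-u_i)),\qquad0\le\lambda\le1.$$

This function is convex and nonnegative, with $\beta(0)\le K\tau$ and $\beta(1)\le CT$. Hence $0\le\beta\le C\tau$ on $I=[0,\tau/T]$.

In case a), the Taylor polynomial of degree $k$ of $\beta$ at $0$ differs from $\beta$ on $I$ by at most $C(\tau/T)^r=C\tau$. In case b), $\beta$ is itself a polynomial. In both cases, $\beta'(0)=\pi'(0)$ for a polynomial $\pi$ of bounded degree with $|\pi|\le C\tau$ on $I$. Markov's inequality gives

$$|\pi'(0)|\le\frac{2(\deg\pi)^2}{\tau/T}\max_I|\pi|\le CT.$$

Since $\Phi(u_j)-\ell_i(u_j)=\beta(1)-\beta(0)-\beta'(0)$, this proves (13).

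*Change of Coordinates:* Let $Q$ be the convex hull of the vectors $\pm(u_j-u_1)$ and the ball of radius $T$ about the origin. By (12) and (13), the affine functions $\ell_i-a_1$ and $a_i-a_1$ have absolute value at most $CT$ at every $u_j$. Their gradients have norm at most $C$. Their linear parts are therefore bounded by $CT$ on $Q$.

By John's theorem [7], there is an inner product whose unit ball $\mathcal B$ satisfies $(N+n)^{-1/2}\mathcal B\subset Q\subset\mathcal B$. Choose an orthonormal basis for it whose last $n$ vectors span $\{0\}\times R^n$, and place the origin at $u_1$. In these coordinates:

- Every coordinate of every $u_j$ lies in $[-1,1]$.
- Every partial derivative of $\ell_i-a_1$ and $a_i-a_1$ is bounded by $CT$.
- The last $n$ partial derivatives of $a_i-a_1$ vanish.

Let $q_i$ be the vector of the last $n$ partial derivatives of $\ell_i-a_1$. The left side of (10) is unaffected by the change of coordinates and by subtraction of $a_1$. By (11b) and Proposition 2, at most $C(T/\tau)^{N/2}$ indices have $|q_i|_\infty\le\tau$.

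*Removal of One Coordinate:* Put $\eta=1/(4K+2)$. For each remaining index, choose $\sigma=\tau(1+\eta)^l$, with $l\ge0$ an integer, such that

$$\sigma<|q_i|_\infty\le(1+\eta)\sigma.$$

Classify the indices by $\sigma$ and by the position and sign of a component of $q_i$ of largest absolute value. Within one class, define

$$\theta_i=\sigma/|q_i|_\infty\in[1-\eta,1],\qquad \tilde\ell_i=\theta_i\ell_i+(1-\theta_i)a_i.$$

Each $\tilde\ell_i$ is a minorant of $\Phi$ on $\Omega$, so the numbers $\Delta_{ij}=\Phi(u_j)-\tilde\ell_i(u_j)$ are nonnegative. By (11), $\Delta_{ii}\le\eta K\tau$, and $\Delta_{ij}\ge(1-\eta)\tau$ for $i<j$. Thus, for $i\ne j$,

$$(u_i-u_j)^T(\nabla\tilde\ell_i-\nabla\tilde\ell_j)=\Delta_{ij}+\Delta_{ji}-\Delta_{ii}-\Delta_{jj}\ge\tau/2.$$

The last $n$ partial derivatives of $\tilde\ell_i-a_1$ form the vector $\theta_iq_i$. One of them has the same value, $\sigma$ or $-\sigma$, throughout the class. That coordinate contributes nothing to the scalar product and can be deleted. The other $n-1$ are bounded by $\sigma$, and the first $N$ partial derivatives are bounded by $CT$. Proposition 2, in dimension $N+n-1$, bounds the size of the class by

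$$C(T/\tau)^{N/2}(\sigma/\tau)^{(n-1)/2}.$$

*Summation:* There are $2n$ classes for each $\sigma$, and $\tau\le\sigma\le CT$. Summing over the classes and the groups yields

$$m\le\begin{cases}C\tau^{-N/2}(T/\tau)^{(n-1)/2},&n\ge2\\ C\tau^{-N/2}(1+\log(T/\tau)),&n=1.\end{cases}$$

Finally, $T/\tau$ equals $\tau^{-1/r}$ in case a) and $1$ in case b). ■

We can now match the bound of Theorem 1.

*Theorem 2:* Let Assumptions 1 and 2 hold, with $s\ge1$ and $0<\varepsilon\le s$. If $n\ge2$ or in case b), the algorithm stops after at most $C\rho^\gamma$ cuts. In the remaining case, it stops after at most $C\rho^{N/2}(1+\log\rho)$ cuts.

*Proof:* Put $\Phi=f+F/s$ and $W=w+v/s$. By (4), $W\le\Phi$ on $\Omega$. By (9) and the stopping test, every iteration that adds a cut satisfies

$$\Phi(u_j)-W(x_j)\le3e_j,\qquad e_j>1/(3\rho). \tag{14}$$

We count the cuts from $f$ and the cuts from $F$ separately. At iteration $i$, take tangents $\ell_i^f,\ell_i^F$ of $f,F$ at $u_i$, one of them being the tangent used in Step 3. Then $\ell_i=\ell_i^f+\ell_i^F/s$ is a tangent of $\Phi$.

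Suppose that iterations $i<j$ add cuts of the same type. The $j$th trial point satisfies the $i$th cut, and the other tangent is a minorant. Hence

$$\Phi(u_j)-\ell_i(u_j)\ge e_j. \tag{15}$$

By (10) and Proposition 2, at most $C$ iterations have $e_j>1$. Every other iteration has $\tau<e_j\le2\tau$ for some $\tau\in\{1/2,1/4,\dots\}$ with $\tau>1/(6\rho)$. For each such $\tau$ and each type, (14) and (15) give (11) with $K=6$. Since $\gamma\ge1/2$, the sum of the bounds from Proposition 3 is at most a constant times its largest term. ■

For $n=1$, some additional factor is necessary.

*Theorem 3:* Let $n=r=1$, $\Omega=[-1,1]^N\times[0,1]$, and $F=0$. For every sufficiently large $\rho$, there is a convex $f$, depending on $\rho$, for which every $\varepsilon$-accurate family has at least $c\rho^{N/2}\sqrt{\log\rho}$ cuts. Assumptions 1 and 2 hold with $L$ depending only on $N$.

*Proof:* See Appendix. ■

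## V. Improvement by Problem Transformation

Program (3) represents the penalty $f-w$ as the difference of the convex functions $2f$ and $f+w$. A common convex term of this kind is known to weaken relaxations [2]. Theorems 1 and 2 measure its cost, once they are compared with a formulation that omits it.

Following the usual projection technique [5], define

$$\Psi(x)=\min_z\{f(x,z)+F(x,z)/s\mid(x,z)\in\Omega\}.$$

By (4), $v$ is also the optimal value of the concave program

$$\min_{x,t}\ s[t-w(x)]\quad\text{subj. to } x\in X,\quad\Psi(x)\le t. \tag{16}$$

The nonempty sections of a polytope vary Lipschitz continuously with $x$. Hence $\Psi$ is convex and $C$-Lipschitz on $X$, and has tangents of slope at most $C$. Evaluating $\Psi$ requires one convex program, as does evaluating $w$.

*Proposition 4:* Under Assumptions 1 and 2, apply outer approximation to (16) with such tangents. Stop when the trial point satisfies $s[\Psi(x_j)-t^j]\le\varepsilon$. Then at most $C\rho^{N/2}$ cuts are generated. For (6) with $F=0$, every polyhedral relaxation of (16) with value at least $v-\varepsilon$ has at least $c\rho^{N/2}$ inequalities.

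*Proof:* Before termination, $\Psi(x_j)$ exceeds every earlier tangent at $x_j$ by more than $1/\rho$. Identity (10) and Proposition 2 give the upper bound.

In the example, $\Psi=w=|x|^2$ and $v=0$. Put $\tau=2/\rho$, and take $X_0$ as in Theorem 1. The points $(x,|x|^2-\tau)$, $x\in X_0$, have objective value $-2\varepsilon$, and their pairwise midpoints are feasible. The argument of Proposition 1 gives the lower bound. ■

For $n\ge2$ in case a), the second occurrence of $f$ in (3) thus costs a worst-case factor of exact order $\rho^{(n-1)/(2r)}$.

## VI. Numerical Example

We apply the results to the test problem of [14], in which

$$F=16x^2+9z^2,\qquad f=(x+z-20)^4.$$

The upper-level constraints are $x\ge0$ and $z\le4x$. The lower-level constraints are $z\ge0$ and $4x+z\le50$. The Stackelberg value is $2250$. The data are polynomials, so Theorem 2 gives $O(\sqrt{s/\varepsilon})$ cuts, whereas uniform approximation in two variables guarantees only $O(s/\varepsilon)$.

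Suppose that a family of cuts proves the lower bound $2249$. At $(7.1,12.6)$ we have $w=0$, so (4) gives $v\le2235.4+0.0081s$. Hence $s>1600$. In particular, the value $2250$ listed for $s=100$ in [14, Table I] is not the minimum of that auxiliary problem.

For $11\le x\le12$, the lower-level response is $z=50-4x$. Along it,

$$f=w=81(x-10)^4,\qquad w''\ge972,\qquad F=2250+160(x-11.25)^2\le2340.$$

Consider the points $(x,\ 50-4x,\ w(x)-46/s,\ F)\in S_1$, with $x\in[11,12]$ spaced by $h=1/(1.6\sqrt s)$. Each has objective value $F-92\le2248$ and must be excluded. Since $972h^2/8>46/s$, their pairwise midpoints lie in $S$. By Proposition 1, the family has more than $1.6\sqrt s$ cuts, and so at least $65$ whatever penalty parameter is used.

## VII. Summary and Conclusions

This paper determined the cutting plane exponent of the concave program of [14] in fixed dimensions, for a polytopal constraint set and a Lipschitz optimal-value function. It is $N/2+(n-1)/(2r)$ for convex objectives of smoothness order $r$, and $N/2$ for convex polynomials. The original cutting rule attains it after one constraint is rescaled.

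Neither better cuts nor the general-purpose methods of Remark 1 can lower this exponent. Replacing (3) with (16) lowers it to $N/2$.

The bounds agree within constant factors except when $n=1$ in case a), where a logarithmic gap remains. For $n=r=1$, the true additional factor lies between the orders $\sqrt{\log\rho}$ and $\log\rho$, and we have not determined it.

## Appendix: Proof of Theorem 3

Put $\tau=2/\rho$. Let $A\ge8$ be a constant depending only on $N$, to be fixed below. Let $J$ be the largest integer with $A^{-4J}\ge4\tau$, so that $J\ge c\log\rho$ for large $\rho$. Put

$$\mu=J^{-1/N}/A,\qquad R_j=A^{-J-j}\quad(j=1,\dots,J).$$

Then $\mu\le1/8$ and $R_j^2\ge4\tau$.

*Centers:* The grid of scale $j$ is $3R_j\mathbb Z^N\cap[-1/2,1/2]^N$. It has between $(6R_j)^{-N}$ and $R_j^{-N}$ points. Delete a point of scale $i$ if it is within distance $\mu R_j+2(i-j+1)R_i$ of a grid point of some scale $j<i$. The fraction deleted at any scale is at most

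$$6^N\sum_{l=1}^J\big(\mu+2(l+1)A^{-l}\big)^N\le C_N/A,$$

where $C_N$ depends only on $N$. Fix $A$ so that this is at most $1/2$. Call the surviving points *centers*.

*Lower-Level Objective:* Let $\chi(\zeta)=\sqrt{\mu^2+|\zeta|^2}$. For a center $\xi$ of scale $j$, write $\zeta=(x-\xi)/R_j$ and define

$$f_\xi(x,z)=|x|^2+R_j^2\big[(J+1)(z-1)+j+\chi(\zeta)-|\zeta|^2\big]. \tag{A1}$$

This function is convex, because $|x|^2-|x-\xi|^2$ is affine. Its gradient $(2\xi+R_j\nabla\chi,\ (J+1)R_j^2)$ is bounded independently of $\rho$.

Let $f$ be the maximum of $|x|^2$ and all the $f_\xi$, and let the lower-level constraint be $0\le z\le1$. Since $\chi(\zeta)-|\zeta|^2\le1/2$, the bracket in (A1) is negative at $z=0$. Thus $w(x)=|x|^2$ and $v=0$.

*Test Points:* For each center $\xi$ of scale $j$, take a maximal subset of the ball $|\zeta|\le\mu$ with mutual distances at least $5\sqrt{\mu\tau}/R_j$. It has at least $(R_j\sqrt{\mu/\tau}/5)^N$ elements. For each element, put $x=\xi+R_j\zeta$ and choose $z$ so that $f_\xi(x,z)=|x|^2+\tau$. Then

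$$|(J+1)(z-1)+j|\le1/4,$$

so $(x,z)\in\Omega$. The total number of test points is at least

$$cJ(\mu/\tau)^{N/2}\ge c\rho^{N/2}\sqrt{\log\rho}.$$

At a test point of $\xi$, consider the bracket in (A1) for another center $\xi'$, of scale $i$. If $i<j$, it is at most $-1+1/4+1/2=-1/4$. If $i\ge j$, the grid spacing and the deletion rule give $|\zeta'|\ge2(i-j+1)$, where $\zeta'=(x-\xi')/R_i$. Then

$$|\zeta'|^2-\chi(\zeta')\ge2(i-j+1)-1/8,$$

and the bracket is again at most $-1/4$. In both cases,

$$f_{\xi'}(x,z)\le|x|^2-\tau. \tag{A2}$$

Hence $f-w=\tau$ at every test point $u$. The point $P_u=(u,|x|^2,0)\in S_1$ has objective value $-2\varepsilon$ and must be excluded.

*Midpoints:* Let $u\ne u'$ be test points, and put $b=(|x|^2+|x'|^2)/2$. The midpoint of $P_u$ and $P_{u'}$ lies in $S$ provided that $f_\xi((u+u')/2)\le b$ for every center $\xi$.

If at most one of $u,u'$ belongs to $\xi$, this follows from (A2) and convexity. Suppose that both belong to $\xi$, of scale $j$, with parameters $\zeta_1,\zeta_2$. The eigenvalues of $\nabla^2\chi$ are at least $1/(3\mu)$ on the ball $|\zeta|\le\mu$. Therefore

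$$f_\xi\Big(\frac{u+u'}2\Big)\le b+\tau-\frac{R_j^2|\zeta_1-\zeta_2|^2}{24\mu}\le b.$$

Proposition 1 completes the proof. ■
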